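# Sharp Bounds Relating the Population and Personalized AUCs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michael and Tian showed that when all clusters have the same numbers of cases and controls, the population AUC $\theta_{12}$ and the personalized AUC $\theta_{11}$ satisfy $\theta_{12}\ge\frac12\theta_{11}^2$. We determine the exact range of $\theta_{12}$ given the joint distribution of the cluster sizes and the cluster-level AUCs. The sizes may be random and informative, and ties are allowed. The result is stronger even for constant sizes. Without ties it gives $\theta_{12}\ge\frac12\theta_{11}^2+\frac34(\theta_{11}(1-\theta_{11})-\sigma^2)^2$, where $\sigma^2$ is the variance of the cluster AUC, and the constant $3/4$ is optimal. If every cluster has AUC at least $t$ and the same ratio of cases to controls, the best bound is $\theta_{12}\ge t/(2-\log t)$. We extend this formula to varying ratios.

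keywords: AUC, clustered data, informative cluster size, Simpson's paradox, sharp bounds

## 1 Introduction

The AUC measures how often a marker ranks a control below a case. With clustered data the control and case may be drawn from the same cluster, giving the personalized or individual AUC $\theta_{11}$. They may instead be drawn from the pooled population, giving the population AUC $\theta_{12}$. The two can differ greatly. The question studied here is how much the within-cluster performance of a marker says about its pooled performance.

The closest earlier result is Theorem 3 of Michael and Tian [6]. Let $\tau$ be the probability that a control and a case from one cluster are tied. If the numbers of controls and of cases per cluster are constant, then

$$\tfrac12\left(\theta_{11}+\tfrac\tau2\right)^2\le\theta_{12}\le1-\tfrac12\left(1-\theta_{11}+\tfrac\tau2\right)^2.\tag{1}$$

This result does not cover clusters of varying size. Moreover, as we show, it is tight only when each cluster is ranked entirely correctly or entirely incorrectly. It therefore does not describe the usual form of Simpson's paradox, in which all clusters show a similar trend.

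We address both points. Theorem 1 gives the exact range of $\theta_{12}$ for every joint distribution of cluster sizes and cluster AUCs, assuming only that the sizes have finite means. Theorems 6 and 7 solve the resulting optimization problem explicitly in two settings.

[8] estimates the population AUC and the variance of the estimate. [3] separates pooled AUCs into within-group and cross-group comparisons. [13] exhibits a reversal caused by pooling two data sets, and [7] studies how comparisons of AUCs depend on the population mix. [12] determines the possible cyclic AUCs among three independent variables. To our knowledge the range found here has not been determined before.

Several ingredients of the proofs are classical. Lemma 3 is a form of the duality between the ROC convex hull and cost curves [1, 9]. Lemma 4 is an inequality of the type studied in [10], and is proved by the reduction to two-point laws of [2]. The ordering of clusters in Section 2.2 is the ratio rule of [11]. The weight measures in the proof of Theorem 7 come from the theory of magnitude [4, 5].

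Section 2 gives the setting, the general bound and its special cases. Section 3 discusses what remains open. The remaining proofs follow the references.

## 2 Main

### 2.1 Setting and Notation

A cluster is a random vector $(X,Y,M,N)$, where $X$ consists of $M\ge1$ control observations and $Y$ of $N\ge1$ case observations, and $EM,EN<\infty$. Let $\psi(x,y)=1\{x<y\}+\frac121\{x=y\}$, summed over all pairs of coordinates when the arguments are vectors. With subscripts 1 and 2 denoting independent clusters, the parameters of [6] are

$$\theta_{11}=E\left(\frac{\psi(X,Y)}{MN}\right),\qquad\theta_{12}=\frac{E\psi(X_1,Y_2)}{EM\,EN}.$$

Let $Z$ be any cluster-level variable that determines $(M,N)$ and makes $X$ and $Y$ conditionally independent. Let $F_Z$ and $G_Z$ be the conditional laws, given $Z$, of a uniformly chosen coordinate of $X$ and of $Y$. The *cluster AUCs*, counting ties as failures and as successes respectively, are

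$$A^-=(F_Z\otimes G_Z)\{x<y\},\qquad A^+=(F_Z\otimes G_Z)\{x\le y\}.$$

There are two main choices of $Z$.

1. $Z=(X,Y,M,N)$. This choice is always available, so the existence of $Z$ is not an assumption. The cluster AUCs are then the *observed* ones, equal to $\psi(X,Y)/(MN)$ in the absence of ties.
2. $Z$ consists of the sizes and a random effect, given which the observations are independent. The cluster AUCs are then the *latent* ones.

For any choice, $\tau=E(A^+-A^-)$ and

$$EA^+=\theta_{11}+\tfrac\tau2,\qquad E(1-A^-)=1-\theta_{11}+\tfrac\tau2.$$

Define the relative sizes and pooled distributions by

$$a=\frac M{EM},\quad b=\frac N{EN},\quad F=E(aF_Z),\quad G=E(bG_Z).$$

Then $\theta_{12}=\iint\psi\,dF\,dG$. Negating all observations sends $\theta_{12}$ to $1-\theta_{12}$ and $(A^-,A^+)$ to $(1-A^+,1-A^-)$, so each lower bound below has a matching upper bound. The norm and inner product of $L^2(0,\infty)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

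### 2.2 Examples

The bound is suggested by clusters of a simple form. Place a fraction $p$ of a cluster's controls at a point $z$, and a fraction $q$ of its cases just above $z$. Place its other controls above everything in the population and its other cases below everything. The cluster has AUC $pq$.

Write $\alpha=ap$ and $\beta=bq$. For two such clusters with $z_1<z_2$, the controls of the first and the cases of the second contribute $\alpha_1\beta_2$ to the pooled comparison. The reverse pairing contributes nothing. Ordering the clusters by $\alpha/\beta$ gives every pair the smaller of its two possible contributions, and so

$$\theta_{12}=\tfrac12E\min(\alpha_1\beta_2,\alpha_2\beta_1).$$

For example, let $a=b=1$, so that $\theta_{11}=E(pq)$. Each of the following choices has $\theta_{11}=1/2$.

1. If $(p,q)$ is $(0,0)$ or $(1,1)$ with equal probability, then $\theta_{12}=1/8$, the bound in (1).
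2. If $p=q=1/\sqrt2$, then every cluster has AUC $1/2$ and $\theta_{12}=1/4$.
3. If $(p,q)$ is $(\frac12,1)$ or $(1,\frac12)$ with equal probability, then every cluster again has AUC $1/2$, but $\theta_{12}=3/16$.

The population AUC thus depends on how each cluster AUC is factored. Given a triple $(a,b,A)$ with $A\in[0,1]$, call a jointly distributed pair $(p,q)\in[0,1]^2$ a *split* if $pq=A$. The pair may involve extra randomization. Define

$$\Lambda(a,b,A)=\inf_{\text{splits}}\ \tfrac12E\min(\alpha_1\beta_2,\alpha_2\beta_1).\tag{2}$$

This number depends only on the law of $(a,b,A)$.

### 2.3 Bounds for Arbitrary Cluster Sizes

No arrangement of the observations gives a smaller population AUC than the clusters just described.

**Theorem 1.** *1. In the setting of Section 2.1,*

$$\Lambda(a,b,A^+)\le\theta_{12}\le1-\Lambda(a,b,1-A^-).\tag{3}$$

*2. Fix any law for $(M,N,A^-,A^+)$ with $M,N$ positive integers of finite mean and $0\le A^-\le A^+\le1$. Among models $(X,Y,M,N,Z)$ having this law, the two sides of (3) are the infimum and supremum of $\theta_{12}$, and every value strictly between them is attained.*

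The proof uses three lemmas. The first shows that (2) is a convex problem and gives its dual. For $g\in L^2(0,\infty)$ and $x,y\ge0$, let

$$h_g(x,y)=\int_0^\infty g(s)\,y\,1\{x>sy\}\,ds,\qquad c_g(a,b,A)=\min_{p,q\in[0,1],\ pq=A}h_g(ap,bq).$$

The function $h_g$ is continuous, and $|h_g(x,y)|\le\|g\|\sqrt{xy}$.

**Lemma 2.** *We have*

$$\Lambda(a,b,A)=\max_{g\in L^2(0,\infty)}\left(Ec_g(a,b,A)-\tfrac12\|g\|^2\right).$$

*The maximum is attained by a right-continuous nonincreasing $g$ with $0\le g\le1$ and $\int g\le1$.*

**Lemma 3.** *For probability measures $F,G$ on $\mathbb R$ and $s\ge0$, let*

$$r(s)=\inf_{z\in\mathbb R}\big(F(-\infty,z]+s\,G(z,\infty)\big).$$

*Then $r$ is concave, $r(s)=\int_0^sr'$ with $0\le r'\le1$, and $\iint\psi\,dF\,dG\ge\frac12\|r'\|^2$.*

**Lemma 4.** *Let $U,V$ be independent, bounded, nonnegative random variables. Let $0<A\le1$ and $c\ge0$ be constants. Suppose that with probability at least $A$,*

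$$pU+qV\ge c\quad\text{for all }p,q\in[0,1]\text{ with }pq=A.$$

*Then $EU+EV\ge c$.*

*Proof of Theorem 1.* 1. Let $g$ be the maximizer in Lemma 2 for $(a,b,A^+)$. Write $g(s)=\nu(s,\infty)$ for a measure $\nu$ on $(0,\infty)$, so that $\int d\nu\le1$ and $\int s\,d\nu\le1$. Let $r$ be the function of Lemma 3 for the pooled distributions. By Fubini's theorem,

$$h_g(x,y)=\int\min(x,sy)\,d\nu(s),\qquad\int r\,d\nu=\langle r',g\rangle.$$

Fix $\epsilon>0$. Let $z_s$ be the first rational, in a fixed enumeration, with $F(-\infty,z_s]+sG(z_s,\infty)\le r(s)+\epsilon$. It exists by right-continuity and is measurable in $s$. Define the bounded functions

$$u(x)=\int1\{x\le z_s\}\,d\nu(s),\qquad v(y)=\int s\,1\{y>z_s\}\,d\nu(s).$$

Then

$$\int u\,dF+\int v\,dG\le\langle r',g\rangle+\epsilon.\tag{4}$$

Condition on $Z$, and let $\xi\sim F_Z$ and $\eta\sim G_Z$ be independent. Suppose $\xi\le\eta$, an event of conditional probability $A^+$. Then for every $s$, at least one of $\xi\le z_s$ and $\eta>z_s$ holds. Hence, for all $p,q\in[0,1]$ with $pq=A^+$,

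$$p\,a\,u(\xi)+q\,b\,v(\eta)\ge\int\min(ap,sbq)\,d\nu(s)\ge c_g(a,b,A^+).$$

Lemma 4 with $U=au(\xi)$ and $V=bv(\eta)$ gives

$$a\int u\,dF_Z+b\int v\,dG_Z\ge c_g(a,b,A^+).$$

This also holds when $A^+=0$, since the right side is then 0. Take expectations, use (4), and let $\epsilon\to0$ to obtain $\langle r',g\rangle\ge Ec_g$. By Lemmas 3 and 2,

$$\theta_{12}\ge\tfrac12\|r'\|^2\ge\langle r',g\rangle-\tfrac12\|g\|^2\ge Ec_g-\tfrac12\|g\|^2=\Lambda(a,b,A^+).$$

Negating the observations gives the upper bound.

2. Take any split $(p,q)$ of $(a,b,A^+)$, and an independent $T$ uniform on $(0,1)$. With $0/0=0$ and $0<\epsilon<1/2$, put

$$\rho=A^-/A^+,\qquad R=\alpha/(\alpha+\beta),\qquad z=R+\epsilon T.$$

Given $Z=(M,N,A^-,A^+,p,q,T)$, draw all observations independently as follows.

- A control equals $z$ with probability $p$, and $3$ otherwise.
- A case equals $z$ with probability $q(1-\rho)$, $z+\epsilon^2$ with probability $q\rho$, and $-1$ otherwise.

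The cluster AUCs are $pq\rho=A^-$ and $pq=A^+$, as required.

For two independent clusters, almost surely, the following holds for all small $\epsilon$: $|z_1-z_2|>\epsilon^2$, and $z_1<z_2$ exactly when $(R_1,T_1)$ precedes $(R_2,T_2)$ lexicographically. In that event $\alpha_1\beta_2\le\alpha_2\beta_1$. By dominated convergence and symmetry, as $\epsilon\to0$,

$$\theta_{12}\to E\big(\alpha_1\beta_2\,1\{(R_1,T_1)\text{ precedes }(R_2,T_2)\}\big)=\tfrac12E\min(\alpha_1\beta_2,\alpha_2\beta_1).$$

So the lower bound is the infimum. By negation, the upper bound is the supremum.

Finally, mix two models that have the prescribed law, recording the mixture component in $Z$. The prescribed law is preserved and $\theta_{12}$ is continuous in the mixing weight. This gives all intermediate values. □

The bounds hold for observed and latent cluster AUCs alike, but the construction in part 2 uses latent ones. For observed AUCs the bounds are approached as the clusters grow. To see this, multiply all sizes by $k$, which leaves $(a,b)$ unchanged. Then allocate the observations in the stated proportions, rounding $p$ and $q$ upward. As $k\to\infty$, the observed cluster AUCs and $\theta_{12}$ converge to their values in the construction.

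Retaining only the means of $A^\pm$ gives the extension of (1) to random sizes.

**Corollary 5.** *Let*

$$\lambda(t)=\inf\left\{\tfrac12E\big(\gamma_1\gamma_2\min(a_1b_2,a_2b_1)\big):\ \gamma=\gamma(M,N)\in[0,1],\ E\gamma=t\right\}.$$

*Then*

$$\lambda\left(\theta_{11}+\tfrac\tau2\right)\le\theta_{12}\le1-\lambda\left(1-\theta_{11}+\tfrac\tau2\right).$$

*Both bounds are best possible given $\theta_{11}$, $\tau$ and the law of $(M,N)$.*

For constant sizes $\lambda(t)=t^2/2$, and the corollary is (1). If $N/M$ is constant, then $a=b$ and $\lambda(t)=\frac12L(t)^2$. Here $L(t)=\min E(\gamma a)$ is the Lorenz curve of the cluster size.

### 2.4 Simplifications when the Cluster Sizes are Constant

For constant sizes $a=b=1$, and we write $\Lambda(A)=\Lambda(1,1,A)$. The same function governs two other situations.

- If $(F_Z,G_Z)$ is independent of $(M,N)$, then $F=EF_Z$ and $G=EG_Z$. So $\theta_{12}$ is the same as for clusters with one control and one case, and (3) holds with $a=b=1$.
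- If $N/M$ is constant, a change of measure in (2) gives $\Lambda(a,a,A)=\Lambda(A^*)$, where $P(A^*\in\cdot)=E(a1\{A\in\cdot\})$.

We now find the least value of $\Lambda(A)$ given the mean and variance of $A$. The extremal laws form a two-parameter family. For $x_0<x_1$ with $x_0<1$ and $x_1>0$, let

$$s_0=\max(x_0,0),\quad s_1=\min(x_1,1),\quad j=\frac{s_1^2-s_0^2}{4s_1},\quad w=\max(x_1-1,0).$$

Let $\pi_{x_0,x_1}$ be the probability law with

- density $d$ on $(s_0,s_1)$,
- mass $d\max(-x_0,0)$ at $0$, and
- mass $d\,(w+j\log(1/s_1))$ at $s_1$,

where $d=1/(x_1-x_0+j\log(1/s_1))$.

**Theorem 6.** *Let $A\in[0,1]$ have mean $t$ and variance $\sigma^2$, and let $D=E(A(1-A))=t(1-t)-\sigma^2$.*

*1. We have*

$$\Lambda(A)\ge\tfrac12t^2+\tfrac34D^2.$$

*Whenever $D\le\frac13\min(t,1-t)$, equality holds for some law with these two moments.*

*2. If $0<\sigma^2<t(1-t)$, then some $\pi_{x_0,x_1}$ has mean $t$ and variance $\sigma^2$. Any such law minimizes $\Lambda$ among all laws with these moments, and the minimum is*

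$$\frac d2\left[\left(j+w+\frac{s_1-s_0}2\right)t-\frac{\sigma^2+(t-s_0)^2}4\right].\tag{5}$$

At $\sigma^2=t(1-t)$ the minimum is $t^2/2$. At $\sigma^2=0$ and $t>0$ it is $t/(2-\log t)$, by the proof of Theorem 7 below. All means and variances are therefore covered.

Under exactly the hypotheses of (1), Theorems 1 and 6 give

$$\theta_{12}\ge\tfrac12\left(\theta_{11}+\tfrac\tau2\right)^2+\tfrac34\big(E(A^+(1-A^+))\big)^2,$$

$$\theta_{12}\le1-\tfrac12\left(1-\theta_{11}+\tfrac\tau2\right)^2-\tfrac34\big(E(A^-(1-A^-))\big)^2.$$

Each is strictly better than (1) unless the corresponding cluster AUC is almost surely 0 or 1. No constant larger than $3/4$ holds for all cluster sizes.

For observed AUCs without ties, $\sigma^2$ is the asymptotic variance $\Sigma_{22}$ of the estimator of $\theta_{11}$ in [6]. The improvement therefore uses only a quantity that is already computed when reporting a standard error.

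### 2.5 Relation to Simpson's Paradox

Suppose the marker performs at least moderately well in every cluster. Its pooled performance may still be poor, because the marker's distribution differs between clusters, and because the proportion of cases differs as well. The next result gives the exact extent of the two effects together.

**Theorem 7.** *Let $0<t\le1$ and $\kappa\ge1$. Suppose that $A^+\ge t$ almost surely, and that $N/M$ lies almost surely in an interval of the form $[r_0,\kappa r_0]$. Put $\ell=\log(1/t)$, $\delta=\frac12\log\kappa$, and*

$$W=\begin{cases}2+\ell+\delta,&\delta\le\ell,\\[2pt]2+2\ell+2\tanh\big((\delta-\ell)/2\big),&\delta>\ell.\end{cases}$$

*Then*

$$\theta_{12}\ge B(t,\kappa):=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2}\cdot\frac tW.$$

*The bound is best possible for every $t$ and $\kappa$, even among models with $A^-=A^+=t$.*

Two special cases are

$$B(t,1)=\frac t{2-\log t},\qquad B(1,\kappa)=\frac1{1+\sqrt\kappa}.$$

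Suppose the marker is uninformative in every cluster, $A^-=A^+=1/2$. For constant sizes, (1) allows $\theta_{12}$ anywhere in $[0.125,0.875]$. The exact endpoints are $1/(4+2\log2)\approx0.186$ and its complement, approximately $0.814$. These endpoints remain valid for arbitrary informative sizes, provided $N/M$ is constant.

The authors of [6] suggest that a population AUC near 1 together with a personalized AUC near $1/2$ requires dependence between sizes and observations. The first remark of Section 2.4 confirms this. Theorem 7 shows further that when each cluster is uninformative, $\theta_{12}\to1$ requires $\kappa\to\infty$.

## 3 Discussion/Conclusion

Theorem 1 reduces the comparison of the two AUCs to a convex problem involving only cluster sizes and cluster AUCs. It applies when sites or studies report these summaries but their raw marker values cannot be pooled.

Some questions remain:

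1. For observed AUCs in clusters of a fixed small size, our bounds are valid but need not be attained. The exact finite-size correction is not determined here.
2. For a general joint law of sizes and cluster AUCs, $\Lambda$ is given by (2) and Lemma 2 rather than in closed form.
3. The extremal clusters are far from a location-shift model. Shape restrictions on the within-cluster ROC curves may narrow the range.

---

*Proof of Lemma 2.* Define the *profile* of a split by

$$f(s)=E(\beta\,1\{\alpha>s\beta\}),\qquad s>0.$$

It is nonincreasing, with $0\le f\le1$ and $\int f\le1$. By Fubini's theorem,

$$\|f\|^2=E\min(\alpha_1\beta_2,\alpha_2\beta_1),\qquad\langle f,g\rangle=Eh_g(\alpha,\beta).\tag{6}$$

The second use of Fubini is justified by $Eh_{|g|}(\alpha,\beta)\le\|g\|E\sqrt{ab}\le\|g\|$. For every split and every $g$,

$$\tfrac12\|f\|^2\ge\langle f,g\rangle-\tfrac12\|g\|^2\ge Ec_g-\tfrac12\|g\|^2.$$

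Hence $\Lambda$ is at least the supremum in the lemma.

Conversely, a mixture of splits is a split, so the profiles form a convex set. Let $g$ be the element of least norm in its closure in $L^2$. Then $\|g\|^2=2\Lambda$, and the projection theorem gives $\langle f,g\rangle\ge\|g\|^2$ for every profile $f$.

Given $\epsilon>0$, there is a split with $h_g(\alpha,\beta)\le c_g+\epsilon$. When $A=0$, take $p=q=0$. Otherwise take $p=A+\omega(1-A)$ and $q=A/p$, where $\omega$ is the first rational in a fixed enumeration of $\mathbb Q\cap[0,1]$ satisfying the inequality. Therefore $Ec_g\ge\|g\|^2$, and $Ec_g-\frac12\|g\|^2\ge\Lambda$.

Finally, $g$ is an almost-everywhere limit of profiles. It thus has a right-continuous nonincreasing version with $0\le g\le1$, and $\int g\le1$ by Fatou's lemma. □

*Proof of Lemma 3.* As an infimum of nondecreasing affine functions, $r$ is concave and nondecreasing. Letting $z\to-\infty$ shows $0\le r(s)\le s$. This gives the statements about $r'$.

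Let $\eta\sim G$, let $T$ be an independent uniform variable, and put

$$U=F(-\infty,\eta)+(1-T)F\{\eta\},\qquad V=G(\eta,\infty)+TG\{\eta\}.$$

Then $EU=\iint\psi\,dF\,dG$, and $V$ is uniform on $(0,1)$ by the randomized probability integral transform. For every $s\ge0$,

$$U+sV=T\big(F(-\infty,\eta)+sG[\eta,\infty)\big)+(1-T)\big(F(-\infty,\eta]+sG(\eta,\infty)\big)\ge r(s),$$

the first parenthesis being a left limit of the expression defining $r$. Since $r'$ is nonincreasing,

$$U\ge\sup_{s\ge0}\,(r(s)-sV)=\int_0^\infty(r'(s)-V)_+\,ds.$$

Take expectations and use $E(x-V)_+=x^2/2$ for $x\in[0,1]$. □

*Proof of Lemma 4.* Let $K$ be the set of $(u,v)$ with $pu+qv\ge c$ for all $p,q\in[0,1]$ such that $pq=A$. Increasing either coordinate preserves membership in $K$. By rounding $U$ and $V$ up to multiples of $\epsilon$, and afterwards letting $\epsilon\to0$, we may assume that both have finite support.

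Fix the law of $V$, and minimize $EU$ over laws on the support of $U$ subject to $P((U,V)\in K)\ge A$. This linear program has two constraints besides nonnegativity, so it has a solution with at most two support points. Then do the same for $V$. It thus suffices to treat $U=u_I$ and $V=v_J$, where $0\le u_0\le u_1$, $0\le v_0\le v_1$, and $I,J$ are independent Bernoulli variables with means $x,y$.

The set $S=\{(i,k):(u_i,v_k)\in K\}$ is a nonempty upper set of $\{0,1\}^2$. Either it has a least element, or it is $\{(1,0),(0,1),(1,1)\}$.

If $S$ has a least element $(i,k)$, let $p=P(I\ge i)$ and $q=P(J\ge k)$. Then $pq\ge A$, and

$$EU+EV\ge pu_i+qv_k\ge pu_i+(A/p)v_k\ge c.$$

In the other case, $x+y\ge x+y-xy\ge A$. With $\omega=x/(x+y)$ we have $\omega A\le x$ and $(1-\omega)A\le y$. Membership of $(u_1,v_0)$ and $(u_0,v_1)$ in $K$ gives $Au_1+v_0\ge c$ and $u_0+Av_1\ge c$. Averaging these,

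$$c\le\big(\omega Au_1+(1-\omega)u_0\big)+\big((1-\omega)Av_1+\omega v_0\big).$$

The first parenthesis equals $\omega A(u_1-u_0)+(\omega A+1-\omega)u_0$, which is at most $x(u_1-u_0)+u_0=EU$. In the same way, the second is at most $EV$. □

*Proof of Corollary 5.* Any split of $A^+$ has $p,q\ge A^+$, so

$$\min(\alpha_1\beta_2,\alpha_2\beta_1)\ge A_1^+A_2^+\min(a_1b_2,a_2b_1).$$

Theorem 1 gives the lower bound on taking $\gamma=E(A^+\mid M,N)$.

For sharpness, take any $\gamma$ with $E\gamma=\theta_{11}+\tau/2$. Given $(M,N)$, let $A^+$ be Bernoulli with mean $\gamma$. Let $A^-$ be the constant multiple of $A^+$ with mean $\theta_{11}-\tau/2$. The split $p=q=A^+$ gives equality in the display, and part 2 of Theorem 1 applies. The upper bound follows by negation. □

The next lemma is the form of Lemma 2 suited to constant sizes.

**Lemma 8.** *Let $\phi:[0,1]\to[0,\infty)$ be Lipschitz, with $\phi(0)=0$ and $\phi(s)/\sqrt s$ nondecreasing. Define*

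$$J(\phi)=\frac12\int_0^1\left[\phi'(s)^2+\left(\frac{\phi(s)}s-\phi'(s)\right)^2\right]ds.$$

*Then $\Lambda(A)\ge E\phi(A)-J(\phi)$.*

*Proof of Lemma 8.* Extend $\phi$ by $\phi(s)=s\phi(1/s)$ for $s>1$, and let $g=\phi'$. The substitution $s\mapsto1/s$ on $(1,\infty)$ gives $\frac12\|g\|^2=J(\phi)$. The function $h_g(p,q)=q\phi(p/q)$ is symmetric in $p$ and $q$. If $0<p\le q\le1$ and $pq=A$, then $s=p/q\ge A$, and

$$h_g(p,q)=\sqrt A\,\frac{\phi(s)}{\sqrt s}\ge\phi(A).\tag{7}$$

So $c_g(1,1,A)\ge\phi(A)$, including when $A=0$. Apply Lemma 2. □

*Proof of Theorem 6.* 1. Let $k=3D/2$ and $\chi(s)=ts+ks(1-s)$. Then $E\chi(A)=t^2+kD$ and $J(\chi)=t^2/2+k^2/3$, so

$$E\chi(A)-J(\chi)=\tfrac12t^2+\tfrac34D^2.$$

If $k=0$, Lemma 8 applies to $\chi$. Otherwise, $\chi(s)/\sqrt s$ increases up to $s_*=(t+k)/(3k)$ and decreases afterwards. If $s_*\ge1$, Lemma 8 again applies to $\chi$.

If $s_*<1$, let $\phi=\chi$ on $[0,s_*]$ and $\phi(s)=\chi(s_*)\sqrt{s/s_*}$ on $[s_*,1]$. Then $\phi\ge\chi$, and $\phi$ satisfies the hypotheses of Lemma 8. At $s=\zeta s_*$ with $\zeta\ge1$, the integrand of $J$ for $\chi$ exceeds that for $\phi$ by

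$$k^2s_*^2\left[(3-2\zeta)^2+\zeta^2-\frac2\zeta\right]=k^2s_*^2\,\frac{(\zeta-1)^2(5\zeta-2)}\zeta\ge0.$$

Hence $J(\phi)\le J(\chi)$, and the inequality follows.

For equality when $0<D\le\frac13\min(t,1-t)$, take density $6D$ on $(0,1)$, with masses $1-t-3D$ at 0 and $t-3D$ at 1. This law has the required moments. It is a $\pi_{x_0,x_1}$ with $s_0=0$, $s_1=1$, $j=1/4$, $d=6D$ and $dw=t-3D$. Formula (5), proved next, then reduces to $\frac12t^2+\frac34D^2$. If $D=0$, use the split $p=q=A$.

2. Suppose $\pi=\pi_{x_0,x_1}$ has mean $t$ and variance $\sigma^2$. Now put

$$k=j+w+\frac{s_1-s_0}2,\qquad\chi(s)=d\left(ks-\frac{(s-s_0)^2}4\right).$$

Direct substitution gives $\chi'(s_1)=d(j+w)$ and $\chi(s_1)=ds_1(2j+w)$. Define

$$\phi(s)=\begin{cases}dks,&0\le s\le s_0,\\ \chi(s),&s_0\le s\le s_1,\\ \chi(s_1)\sqrt{s/s_1},&s_1\le s\le1.\end{cases}$$

The function $2s\chi'(s)-\chi(s)$ is concave. It equals $dks_0\ge0$ at $s_0$ and $ds_1w\ge0$ at $s_1$. So $\chi(s)/\sqrt s$ is nondecreasing on $(s_0,s_1)$, and $\phi$ satisfies the hypotheses of Lemma 8. If $s_1<1$, then $w=0$, and concavity shows that $\chi(s)/\sqrt s$ is nonincreasing beyond $s_1$. Consequently $\phi\ge\chi$ on $[0,1]$, with equality on the support of $\pi$. Also $\phi'$ is continuous on $(0,1)$.

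Split $A\sim\pi$ as follows.

- If $A=0$, take $(p,q)=(0,0)$.
- If $s_0<A<s_1$, take $(A,1)$ or $(1,A)$ with equal probability.
- If $A=s_1$, take $\log(p/q)$ uniform on $[\log s_1,-\log s_1]$, so that $p=q=1$ when $s_1=1$.

Let $f$ be the profile of this split. On $(0,1)$, the measure $-df=E(q1\{p/q\in ds\})$ has density $0$, $d/2$ and $\frac12dj\sqrt{s_1}\,s^{-3/2}$ on the three successive intervals defining $\phi$. This density is $-\phi''$, so $f-\phi'$ is constant on $(0,1)$. By the symmetry of the split,

$$\begin{aligned}f(1-)&=P(p=q=1)+E(p1\{p<q\})\\&=dw+\int_0^1s\,(-\phi''(s))\,ds=d(w+j\sqrt{s_1})=\phi'(1-).\end{aligned}$$

Thus $\int_0^sf=\phi(s)$ on $[0,1]$. Since $\int_0^sf=E\min(p,sq)$ and the split is symmetric, this identity extends to $s>1$ with $\phi(s)=s\phi(1/s)$. So $f$ is the function $g$ in the proof of Lemma 8.

Equality holds in (7) for this split, because $\phi(s)/\sqrt s$ is constant on $[s_1,1]$. By (6),

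$$2J(\phi)=\|f\|^2=Eh_g(p,q)=E\phi(A)=E\chi(A).$$

Hence $\Lambda(A)\le\frac12E\chi(A)$, which is (5). If $A'$ has the same two moments, then $E\chi(A')=E\chi(A)$, and Lemma 8 gives

$$\Lambda(A')\ge E\chi(A')-J(\phi)=\tfrac12E\chi(A).$$

This proves minimality.

It remains to show that the moments can be matched. For $\omega\in[0,1]$ and $\Delta>0$, put $x_1=\omega(1+\Delta)$ and $x_0=x_1-\Delta$. The law $\pi$ is weakly continuous in $(\omega,\Delta)$, and extends continuously to the point mass at 0 for $\omega=0$ and at 1 for $\omega=1$.

Its support has diameter at most $\Delta$. So $\operatorname{Var}_\pi A<\sigma^2$ for all $\omega$ at some small $\Delta_-$. Since $j\log(1/s_1)\le1$, we have $\pi(0,1)\le2/\Delta$. So $E_\pi(A(1-A))<D$ for all $\omega$ at some large $\Delta_+>\Delta_-$. On $[0,1]\times[\Delta_-,\Delta_+]$ consider

$$H_1=E_\pi A-t,$$

$$H_2=(\Delta_+-\Delta)(\operatorname{Var}_\pi A-\sigma^2)+(\Delta-\Delta_-)\big(D-E_\pi(A(1-A))\big).$$

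The function $H_1$ is negative on the side $\omega=0$ and positive on the side $\omega=1$. The function $H_2$ is negative on the side $\Delta=\Delta_-$ and positive on the side $\Delta=\Delta_+$. By the Poincaré–Miranda theorem, two continuous functions on a rectangle with these boundary signs have a common zero. At that zero $E_\pi A=t$, so $0<\omega<1$ and $H_2=(\Delta_+-\Delta_-)(\operatorname{Var}_\pi A-\sigma^2)$. Both moments therefore match. □

*Proof of Theorem 7.* The ratio $b/a$ lies between $e^{2\gamma_-}$ and $e^{2\gamma_+}$ for constants with $\gamma_+-\gamma_-=\delta$. There are therefore nonnegative random variables $w_\pm$ such that

$$(a,b)=w_-(e^{-\gamma_-},e^{\gamma_-})+w_+(e^{-\gamma_+},e^{\gamma_+}).$$

If $\delta=0$, take $w_-=w_+$. Let $m_\pm=Ew_\pm$ and $S=m_-+m_+$. Then

$$1=Ea\,Eb=S^2+2m_-m_+(\cosh\delta-1)\le S^2\cosh^2(\delta/2).\tag{8}$$

Take any split of $A^+$. Replacing $q$ by $t/p$ can only decrease the expectation in (2). We may thus write $(p,q)=\sqrt t\,(e^{-L},e^L)$ with $|L|\le\ell/2$. The function $\min(\alpha_1\beta_2,\alpha_2\beta_1)$ is superadditive in each vector $(\alpha_i,\beta_i)$. Applying this to the decomposition of $(a,b)$ gives

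$$E\min(\alpha_1\beta_2,\alpha_2\beta_1)\ge t\iint e^{-|x-y|}\,d\mu(x)\,d\mu(y),\tag{9}$$

where

$$\mu(\cdot)=E\big(w_-1\{\gamma_-+L\in\cdot\}+w_+1\{\gamma_++L\in\cdot\}\big).$$

The measure $\mu$ has mass $S$. It is supported on the union $K$ of the two closed intervals of length $\ell$ centered at $\gamma_-$ and $\gamma_+$.

Define a measure $\omega$ on $K$ as half of Lebesgue measure, plus mass $1/2$ at each of $\min K$ and $\max K$. When $\delta>\ell$, add mass $T/2$ at each of the two inner endpoints, where $T=\tanh((\delta-\ell)/2)$. The total mass of $\omega$ is $W/2$, and

$$\int e^{-|x-y|}\,d\omega(y)=1\qquad(x\in K).\tag{10}$$

For $\delta\le\ell$, the set $K$ is an interval and (10) follows by integration. For $\delta>\ell$, apply the interval identity to each component. At a point of $K$ at distance $y$ from the inner endpoint of its component, the integral is then

$$1+\tfrac12e^{-y}\big(T-1+e^{-(\delta-\ell)}(1+T)\big).$$

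This equals 1 because $e^{-(\delta-\ell)}=(1-T)/(1+T)$.

The kernel $e^{-|x-y|}$ is positive definite, being a characteristic function of $x-y$. The Cauchy–Schwarz inequality and (10) give

$$S^2=\left(\iint e^{-|x-y|}\,d\mu\,d\omega\right)^2\le\frac W2\iint e^{-|x-y|}\,d\mu\,d\mu.\tag{11}$$

Combining (8), (9) and (11) with Theorem 1,

$$\theta_{12}\ge\Lambda(a,b,A^+)\ge\frac t{W\cosh^2(\delta/2)}=B(t,\kappa).$$

For sharpness, first let $\sqrt\kappa=n/m$ be rational, and set $\gamma_\pm=\pm\delta/2$. Draw $x$ from the symmetric law $2\omega/W$. Let $\varsigma$ be its sign, chosen by a fair coin if $x=0$. Take $(M,N)=(m,n)$ if $\varsigma=1$, and $(M,N)=(n,m)$ otherwise. Put $A^-=A^+=t$ and $L=x-\varsigma\delta/2$.

Then $|L|\le\ell/2$, so $(p,q)=\sqrt t\,(e^{-L},e^L)$ is a split. It has

$$(\alpha,\beta)=\frac{\sqrt t}{\cosh(\delta/2)}\,(e^{-x},e^x).$$

By (10), its value in (2) is exactly $B(t,\kappa)$. Part 2 of Theorem 1 supplies models with $\theta_{12}$ arbitrarily close to this value. For general $\kappa$, approximate $\sqrt\kappa$ from below by rationals and use the continuity of $B$. □
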